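# The exact limit of the strip method for the TSP constant in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\beta_d$ be the Beardwood–Halton–Hammersley constant of $\mathbb R^d$. Yu and Carlsson bound $\beta_2$ by cutting the plane into strips and optimally reordering blocks of $k$ consecutive points, and they propose to extend the method to larger $k$ and $d$. Let $\beta_d(k)$ be the best bound it can give when the cross-section of the strips is any bounded lattice tile. We prove that as $d\to\infty$, uniformly in $k$,
$$\beta_d(k)/\beta_d=\sec\left(\tfrac12\arcsin k^{-1/d}\right)+o(1).$$
Blocks of subexponential size therefore leave an asymptotic factor $\sqrt2$, as does no reordering at all. For an arbitrary norm with unit ball $K$, the relative excess is asymptotic to $\frac{\pi e}{4}L_K^2k^{-2/d}$ when first $d\to\infty$ and then $k^{1/d}\to\infty$. Here $L_K$ is the isotropic constant of $K$.

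## 1 Introduction

Let $X_1,\dots,X_N$ be independent uniform points in a compact region of $\mathbb R^d$ of volume 1, and write $TSP(X_1,\dots,X_N)$ for the Euclidean length of their shortest tour. Beardwood, Halton and Hammersley [3] found its growth rate.

**Theorem 1 ([3]).** For each $d\ge2$ there is a constant $\beta_d$ such that $TSP(X_1,\dots,X_N)/N^{(d-1)/d}\to\beta_d$ almost surely.

No $\beta_d$ is known exactly, but Rhee [12] determined the behavior in high dimension.

**Theorem 2 ([12]).** As $d\to\infty$, $\beta_d\sim\sqrt{d/(2\pi e)}$.

The classical upper bounds come from strips. Visiting the points of each strip in order gives $\beta_2<0.9212$. With cubic cross-sections, it gives a bound that exceeds $\beta_d$ by a factor tending to $\sqrt{\pi e/3}\approx1.687$ [3].

Steinerberger [16] showed that local reordering improves the planar bound. Yu and Carlsson [18] optimized the order within blocks of $k$ steps and reported $\beta_2<0.90304$ with $k=4$. Gaudio and Guan [7] studied the limits of the planar method by simulation and allowed crossings between adjacent strips. Dong and Cao [6] reached $\beta_2\le0.8810$ with $k=5$.

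Yu and Carlsson close by asking about large $k$ and about higher dimensions. We determine what their method can achieve for every $k$ when $d$ is large. Let $\beta_d(k)$ be its best bound over all bounded lattice-tile cross-sections, with every integral evaluated exactly (Section 2.1). Put
$$x=k^{-1/d},\qquad \Phi(x)=\sec\left(\tfrac12\arcsin x\right)=\left(\frac{2}{1+\sqrt{1-x^2}}\right)^{1/2}.$$
We prove the following for large $d$, uniformly in $k\ge1$.

- **The exact limit.** We have $\beta_d(k)/\beta_d=\Phi(x)+O(d^{-1/5})$, and lattice Voronoi cells attain this (Theorems 6 and 8).
- **Other orders do no better.** Fix any order of space in advance, such as a space-filling curve. For $N\ge d^2k$ points, the lower bound holds for all tours whose consecutive points differ in rank by at most $k$ on average (Theorem 3).
- **Cubes are wasteful.** Right prisms over a cube give a ratio of at least $1+cx-O(d^{-1/5})$, whereas $\Phi(x)=1+x^2/8+O(x^4)$ (Theorem 5).
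- **Every norm.** For a norm with unit ball $K$, the best ratio is $1+\frac{\pi e}4L_K^2x^2+O(x^{2+c}+d^{-1/5})$ (Theorem 8).

Here $c>0$ is an absolute constant. Only the last statement uses the recent solutions of the slicing and Kannan–Lovász–Simonovits problems [8, 4]. All four are asymptotic in $d$ and give no new numerical bound on $\beta_2$.

## 2 Approaches for the lower bound

### 2.1 Prior work and preliminaries

Throughout, $d$ is sufficiently large, $n=d-1$ and $x=k^{-1/d}$. The positive constants $c,C$ and all implied constants are absolute and may change from line to line. A quantity is *negligible* if it is $O(d^{-j})$ for every fixed $j$. The function $\Phi$ increases from $1$ to $\sqrt2$ on $[0,1]$ and is Hölder continuous with exponent $1/2$.

Let $K\subset\mathbb R^d$ be an origin-symmetric convex body of volume 1. We write $\|\cdot\|$ for its norm and $|\cdot|$ for the Euclidean norm. Theorem 1 holds for $\|\cdot\|$ by the usual subadditivity argument [15], with a constant $\beta_K$. Every edge is at least as long as the nearest-neighbor distance of its starting point, so
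$$\beta_K\ge\int_0^\infty e^{-r^d}\,dr=1-O(1/d).\tag{1}$$
The Euclidean ball $B$ of volume 1 has radius $\rho_d$, where $\rho_d^2=\frac d{2\pi e}\left(1+O\left(\frac{\log d}d\right)\right)$. Thus $\beta_d=\rho_d\beta_B$.

**Definition 1.** A *strip* is a pair $S=(Q,\xi)$. The cross-section $Q$ is a bounded measurable set that tiles a linear hyperplane $H$ by lattice translations. The vector $\xi\notin H$ is scaled so that $Q+[0,1]\xi$ has volume 1.

Consecutive points of a unit Poisson process in $Q+\mathbb R\xi$ can be written as $P_i=U_i+T_i\xi$. The $U_i$ are uniform on $Q$, $T_0=0$, the increments $T_i-T_{i-1}$ are standard exponential, and all these variables are independent. Let $\Pi_k$ be the set of permutations of $\{0,\dots,k\}$ that fix $0$ and $k$. Define
$$\ell(y_0,\dots,y_k)=\min_{\sigma\in\Pi_k}\sum_{i=1}^k\|y_{\sigma(i)}-y_{\sigma(i-1)}\|,$$
$$b(k,S)=\frac1k\,\mathbb E\,\ell(P_0,\dots,P_k),\qquad \beta_K(k)=\inf_S b(k,S),\qquad\beta_d(k)=\rho_d\beta_B(k).$$
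For a planar Euclidean strip, $b(k,S)$ is the integral studied in [18], up to the scaling of the norm. The argument given there yields
$$\beta_K\le\beta_K(k).\tag{2}$$
Indeed, take $s^{d-1}$ strips indexed by a box in the lattice, cut each to volume $s$, and traverse them block by block in snake order. The expected cost is $s^db(k,S)+o(s^d)$, and their union contains a parallelepiped of volume $(1-o(1))s^d$.

Concatenating shorter blocks gives
$$b(k,S)\le b(1,S),\qquad b(k,S)\le b(k_0,S)+\frac{k_0}k\,b(1,S)\quad(k\ge k_0).\tag{3}$$

Our lower bounds also cover the following tours.

**Definition 2.** Let $\Omega\subset\mathbb R^d$ have volume $N$, and let $\varphi:\Omega\to[0,N]$ be a deterministic measure-preserving map. Rank $N$ independent uniform points of $\Omega$ by their values of $\varphi$. A tour is *$k$-local* if the rank difference along its edges is at most $k$ on average.

Let $\alpha_K(k)$ be the smaller of $\beta_K(k)$ and
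$$\inf_{N\ge d^2k,\ \Omega,\ \varphi}\ \frac1N\,\mathbb E[\text{length of the shortest $k$-local tour}],$$
where the length is infinite if there is no such tour.

Both $\alpha_K(k)$ and $\beta_K(k)$ are invariant under volume-preserving linear maps. We may therefore assume that the uniform law on $K$ has covariance $L_K^2I$. This defines the *isotropic constant* $L_K$. Put
$$\lambda=2\pi eL_K^2.$$
We write $h$ for differential entropy. Gaussians maximize entropy at a given covariance, so $\lambda\ge1$. We use three further known results.

**(F1)** (Bobkov and Madiman [5].) If $X$ has a log-concave density $p$ on $\mathbb R^j$, then for $0\le\varepsilon\le1$,
$$\mathbb P\big(|\log p(X)+h(X)|\ge\varepsilon j\big)\le3e^{-c\varepsilon^2j}.$$

**(F2)** (Klartag and Lehec [8].) We have $\lambda\le C$.

**(F3)** Let $m$ be a power of two, and let $\Sigma_m$ be a sum of $m$ independent uniform points of $K$. Then
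$$D_m:=\tfrac d2\log(m\lambda)-h(\Sigma_m)\le Cdm^{-c}.$$

For (F3), Ball and Nguyen [2] prove $D_{2m}\le\big(1-\frac{\gamma}{4(1+\gamma)}\big)D_m$, where $\gamma$ is the spectral gap of $\Sigma_m$ rescaled to identity covariance. The Kannan–Lovász–Simonovits theorem [4] says that $\gamma\ge c$ for every log-concave law with identity covariance. Finally, $D_1\le Cd$ by (F2). See [11] for further bounds of this type.

### 2.2 Analysis of close pairs

A cheap local tour needs many close pairs of points inside sets of volume about $k$. We measure their supply by
$$\Delta(r,v)=\frac1v\sup_{\operatorname{vol}A\le v}\int_A\int_A\mathbf 1\{\|y-z\|\le r\}\,dy\,dz.$$
Scaling gives $\Delta(r,v)=r^d\Delta(1,v/r^d)$.

**Lemma 1.** Let $v=2d^2k$. For every $r>0$,
$$\alpha_K(k)\ge r\big(1-3/d-2\Delta(r,v)\big).$$

**Proof.** Call two points *close* if their distance is at most $r$, and write $\Delta=\Delta(r,v)$. It suffices to bound the expected fraction of edges that join close points by $3/d+2\Delta$.

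For a strip, put $g(t)=\mathbb P(\|U_1-U_0+t\xi\|\le r)$, an even function of $t$. Taking $A=Q+[0,v]\xi$ gives
$$\Delta\ge\frac2v\int_0^v(v-t)g(t)\,dt\ge\int_0^{v/2}g(t)\,dt.$$
The densities of $T_1,T_2,\dots$ sum to 1 on $(0,\infty)$. Hence the expected number of close pairs $0\le i<j\le k$ with $T_j-T_i\le v/2$ is at most $k\Delta$. Also $\mathbb P(T_k>v/2)\le d^{-2}$ by Markov's inequality. The fraction is therefore at most $d^{-2}+\Delta$.

For a $k$-local tour, let $t_1<\dots<t_N$ be the values of $\varphi$. At most $N/d$ edges have rank difference above $dk$.

Among the remaining edges, consider $\{i,j\}$ with $t_j-t_i>v/2$. Its lower endpoint satisfies $t_{\min(i+dk,N)}-t_i>d^2k$. This spacing has mean at most $dk$, so each $i$ has that property with probability at most $1/d$. The expected number of such edges is at most $2N/d$.

Every other edge has both endpoints in one of the sets $\varphi^{-1}([av/2,\,av/2+v])$, with $a=0,\dots,\lfloor2N/v\rfloor$. Each set has volume at most $v$, so it contains at most $v\Delta/2$ close pairs in expectation. The total is at most $(N+v/2)\Delta\le2N\Delta$. ∎

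## 3 Derivation of the lower bound

### 3.1 Rearrangement

**Lemma 2.** Let $f:\mathbb R^d\to[0,1]$ satisfy $\int f\le r^d$. If $\operatorname{vol}A\le L^d$ and $r\le\sqrt2L$, then
$$L^{-d}\int_A\int_Af(y-z)\,dy\,dz\le d\,r^d\left(1-\frac{r^2}{4L^2}\right)^{n/2}.$$

**Proof.** Let $f^*$ be the symmetric decreasing rearrangement of $f$. By Riesz's inequality [9, Theorem 3.7], the left side is at most
$$L^{-d}\int f^*(z)\operatorname{vol}\big(LB\cap(LB+z)\big)\,dz.$$
The volume factor decreases with $|z|$, so this is largest when $f^*=\mathbf 1_{rB}$. For $z$ on the boundary of $sB$, the parallelogram law gives
$$LB\cap(LB+z)\subset z/2+\sqrt{L^2-s^2/4}\;B.$$
We obtain the upper bound
$$d\int_0^rs^{n}\left(1-\frac{s^2}{4L^2}\right)^{d/2}ds\le d\int_0^r\left[s^2\left(1-\frac{s^2}{4L^2}\right)\right]^{n/2}ds.$$
The last integrand increases on $[0,\sqrt2L]$, which proves the claim. ∎

**Theorem 3.** For every $K$ and $k$, $\ \alpha_K(k)\ge\Phi(x)-O\big(\sqrt{\log d/d}\big)$.

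**Proof.** Let $L=(2d^2k)^{1/d}$, $a=d^{-2/n}$ and $\theta=\arcsin(a/L)$. Choose
$$r=2L\sin(\theta/2)=a\,\Phi(a/L)\le\sqrt2.$$
Then $r\sqrt{1-r^2/(4L^2)}=L\sin\theta=a$. Lemma 2 with $f=\mathbf 1_{rK}$ gives $\Delta(r,L^d)\le dra^n\le\sqrt2/d$. Lemma 1 now yields $\alpha_K(k)\ge r-O(1/d)$. To finish, use $a=1-O(\log d/d)$, $a/L=x-O(\log d/d)$ and the Hölder continuity of $\Phi$. ∎

### 3.2 Dependence on the norm

Rearrangement forgets the shape of $K$. To retain its covariance, we first take many random steps in $K$ and rearrange afterwards. Passing to a power of the transition operator is a standard device in heat kernel estimates.

**Lemma 3.** There is an absolute constant $L_0$ such that for all $L\ge L_0$,
$$\Delta(1,L^d)\le(d+3)\exp\left(-\frac{n\lambda}{8L^2}\,(1-CL^{-c})\right).$$

**Proof.** It suffices to consider sets $A$ of volume exactly $L^d$. Put $g=L^{-d/2}\mathbf 1_A$, a unit vector of $L^2(\mathbb R^d)$. Let $T$ be convolution with $\mathbf 1_K$, a bounded self-adjoint operator. We must bound $\langle g,Tg\rangle$.

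Choose a power of two $m\in[L,2L)$, and let $p$ be the density of $\Sigma_m$. Since $m$ is even, Jensen's inequality for the spectral measure of $g$ gives
$$\langle g,Tg\rangle^m\le\langle g,T^mg\rangle=L^{-d}\int_A\int_Ap(y-z)\,dy\,dz.\tag{4}$$

Set $\varepsilon=L^{-1/3}$ and $R=\sqrt{m\lambda}\,\exp(-Cm^{-c}-\varepsilon)$, with the constants of (F3). Then $d\log R\le h(\Sigma_m)-\varepsilon d$, and $R^2=O(L)$ by (F2). Split $p$ at height $R^{-d}$.

The part $p\,\mathbf 1\{p>R^{-d}\}$ contributes at most its total mass to (4). The density $p$ is log-concave, so for large $L_0$, (F1) bounds this mass by
$$3e^{-cdL^{-2/3}}\le3e^{-nR^2/(8L^2)}.$$
For the other part, apply Lemma 2 with $f=R^dp\,\mathbf 1\{p\le R^{-d}\}$ and $r=R\le\sqrt2L$. Its contribution is at most $d\,e^{-nR^2/(8L^2)}$.

Add the two bounds and take the $m$th root. Since $R^2/m\ge\lambda(1-CL^{-c})$, the lemma follows. ∎

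**Theorem 4.** For every $K$ and $k$, $\ \alpha_K(k)\ge1+\lambda x^2/8-O(x^{2+c}+d^{-1/5})$.

**Proof.** By (F2), we may assume that $x$ is below a small absolute constant. Put $L=(2d^2k)^{1/d}$. For $1\le r\le2$, scaling and Lemma 3 give
$$\Delta(r,L^d)\le(d+3)\,r^de^{-n\kappa},\qquad\text{where }\ \kappa=\frac\lambda{8L^2}(1-CL^{-c})\in[0,\log2].$$
Take $r=d^{-2/n}e^\kappa$. If $r\ge1$, then $\Delta(r,L^d)=O(1/d)$, and Lemma 1 gives $\alpha_K(k)\ge r-O(1/d)$. If $r<1$, then Theorem 3 gives $\alpha_K(k)\ge r-O(d^{-1/5})$. In both cases the claim follows from $e^\kappa\ge1+\kappa$ and $1/L=x(1-O(\log d/d))$. ∎

### 3.3 Cubic cross-sections

The most direct extension of a planar strip is a right prism over a cube. Its loss is at least linear in $x$.

**Theorem 5.** If $K=B$, $Q$ is a cube and $\xi\perp H$, then $b(k,S)\ge1+cx-O(d^{-1/5})$.

**Proof.** By Theorem 3, we may assume $x\ge1/d$. Write $Q=[0,a]^n$. Let $G$ be a real Gaussian variable with density $\sqrt e\,e^{-\pi et^2}$, and put
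$$c_1=-\log\mathbb P(G\ge-1)\in(0,1),\qquad r^2=1+c_1x-d^{-1/5}.$$
We show that each $P_i$ has a later point of its block within distance $r$ with probability $O(d^{-1/2})$. Every vertex meets at most two edges, so this gives $b(k,S)\ge r(1-O(d^{-1/2}))$, as required.

Suppose first that $a>2/x$. Projecting onto $H$ and taking a union bound shows that the probability is at most
$$k\left(\frac{r\rho_d}{a\rho_n}\right)^n\le d^{O(1)}x^{-1}(r/2)^n,$$
which is negligible.

Now suppose that $a\le2/x$. Given $U_i=y$, the probability is at most the volume of the part of the strip within distance $r$ of $y$. Since $\mathbf 1\{\|z\|\le r\}\le\exp(\pi e(r^2\rho_d^2-|z|^2))$, this volume is at most
$$d^{O(1)}e^{(r^2-1)d/2}\prod_{j=1}^n\mathbb P(0\le y_j+G\le a).$$
Each coordinate with $y_j\le1$ contributes a factor of at most $e^{-c_1}$. By Chebyshev's inequality there are at least $nx/2-d^{3/4}$ such coordinates, except with probability $O(d^{-1/2})$. The volume is then at most $\exp(-d^{4/5}/2+O(d^{3/4}))$, which is negligible. ∎

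## 4 Construction of matching strips

### 4.1 From couplings to paths

Put $\eta=d^{-2/5}$. We will compare the uniform point $U$ of a cross-section with a more convenient random point $X\in H$. Let $X_0,\dots,X_k$ be independent copies of $X$. For any coupling of $U$ and $X$, the triangle inequality gives
$$b(k,S)\le\frac1k\,\mathbb E\,\ell(X_0,\dots,X_k)+2\,\mathbb E\|U-X\|+k\|\xi\|.\tag{5}$$
The last term arises because each edge moves at most $T_k\|\xi\|$ along the strip.

**Lemma 4.** Let $(X,Y)$ have a log-concave density on $H\times H$, with equal marginals. Suppose that $\mathbb E\|X\|^2\le d^4$ and $\mathbb P(\|X-Y\|>r)\le d^{-10}$. Let $\mathcal I=2h(X)-h(X,Y)\ge0$ be the mutual information. If $k\ge e^{\mathcal I+4\eta d}$, then
$$\frac1k\,\mathbb E\,\ell(X_0,\dots,X_k)\le r+O(1/d).$$

**Proof.** Let $q$ be the joint density and $p$ the marginal density. Put $W=e^{\mathcal I+3\eta d}$. Define
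$$w(y,z)=\frac{q(y,z)}{p(y)p(z)}$$
if this ratio is defined, is at most $W$, and $\|y-z\|\le r$. Set $w(y,z)=0$ otherwise. Applying (F1) to $X$, $Y$ and $(X,Y)$ gives
$$\mathbb E\,w(X_0,X_1)=\mathbb P\big(w(X,Y)>0\big)=1-O(d^{-10}).$$

From the indices $1,\dots,k-1$, form $d^{10}$ disjoint layers of size $M=\lfloor(k-1)/d^{10}\rfloor$. Note that $W/M$ is negligible. Between two consecutive layers, give the pair $\{i,j\}$ the weight $w(X_i,X_j)/M$.

Given $X_i$, the total weight at $i$ in this bipartite graph has mean at most 1 and variance at most $W/M$. Its expected excess over 1 is therefore at most $\sqrt{W/M}$. Removing the excess at every vertex leaves a fractional matching of expected size $M(1-O(d^{-10}))$. The bipartite matching polytope is integral, so there is a matching at least as large that uses only edges of length at most $r$.

The union of these matchings consists of disjoint paths, since each vertex has at most one edge to each adjacent layer. Chain these paths and the unused indices into a path from $0$ to $k$. The number $J$ of added edges satisfies $\mathbb EJ=O(kd^{-10})$.

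Let $\delta_i\le2$ count the added edges at $i$, so that $\sum\delta_i^2\le4J$. By Cauchy–Schwarz, their expected total length is at most
$$\mathbb E\sum_i\delta_i\|X_i\|\le\sqrt{4\,\mathbb EJ\cdot(k+1)d^4}=O(kd^{-3}).\qquad∎$$

### 4.2 Selection of parameters for the Euclidean norm

The comparison of good Voronoi cells with Gaussians in relative entropy is due to Zamir and Feder [19]. The correlated Gaussian pair used below also appears in information-constrained optimal transport [1].

**Theorem 6.** Let $K=B$. For every $k$ there is a strip with $\xi\perp H$, whose cross-section is a lattice Voronoi cell, such that $b(k,S)\le\Phi(x)+O(d^{-1/5})$.

**Proof.** Assume first that $x\ge d^{-1/9}$. By Rogers [13], $H=\mathbb R^n$ has a lattice covering by balls with density at most $Cn^2$. Scale the lattice so that its Voronoi cell $Q$ has volume $V=dk$. Then $k\|\xi\|\le1/d$, and $Q$ lies in the centered ball of radius $R=\rho_n(Cn^2V)^{1/n}$. Put
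$$L=R/\rho_d=x^{-1}\big(1+O(\log d/d)\big).$$
Since $Q$ is symmetric, $\mathbb E\|U_1-U_0\|^2\le2L^2$. Hence
$$b(1,S)\le\sqrt2L+1/d.\tag{6}$$
If $xe^{5\eta}\ge1$, then (3) and (6) give $b(k,S)\le\sqrt2+O(\eta)=\Phi(x)+O(\sqrt\eta)$, as required.

Otherwise, let $X$ be centered Gaussian on $H$ with covariance $s^2I$, where $s^2=R^2/n$. The relative entropy of $U$ with respect to $X$ is
$$D=-\log V+\frac n2\log(2\pi s^2)+\frac{\mathbb E|U|^2}{2s^2}\le-\log V+\frac n2\log(2\pi es^2)=O(\log d).$$
Talagrand's inequality [17] provides a coupling with $\mathbb E|U-X|^2\le2s^2D$. Thus
$$\mathbb E\|U-X\|=O\big(L\sqrt{\log d/d}\big)=O(d^{-1/5}).$$

Let $\theta=\arcsin(xe^{5\eta})$ and $Y=X\cos\theta+X'\sin\theta$, where $X'$ is an independent copy of $X$. Then $\mathbb E\|X\|^2=L^2$ and
$$\mathcal I=-n\log\sin\theta\le\log k-4\eta d.$$
By Gaussian concentration, outside an event of negligible probability $\|X-Y\|$ is at most
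$$r=(1+\eta)\,2L\sin(\theta/2)=(1+O(\eta))\,\Phi(xe^{5\eta})=\Phi(x)+O(d^{-1/5}).$$
Lemma 4 and (5) give the claim.

Finally, suppose $x<d^{-1/9}$. Use the strip constructed for $k_0=\lceil d^{d/10}\rceil$. It has $b(k_0,S)\le1+O(d^{-1/5})$, and $k_0/k$ is negligible. Now (3) and (6) finish the proof. ∎

### 4.3 Selection of parameters for a general norm

For a general norm we adapt the cross-section to $K$. The following lemma, proved in the Appendix, lets a tile imitate a log-concave law.

**Lemma 5.** Let $X$ have a log-concave density on $H$, with $\mathbb E|X|^2\le d^3$. There is a bounded lattice tile $Q\subset H$ of volume $V=e^{h(X)-2\eta d}$ whose uniform point $U$ can be coupled with $X$ so that $\mathbb E|U-X|=O(1/d)$.

The tile is a finite union of parallelepipeds and need not be connected.

**Theorem 7.** For every $K$ and $k$, we have $\beta_K(k)=O(1)$. If $\sqrt\lambda\,x\le1/2$, then
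$$\beta_K(k)\le\Phi(\sqrt\lambda\,x)+O(d^{-1/5}).$$

**Proof.** The support function of $K$ is at least $L_K$ on unit vectors. Therefore $\|y\|\le|y|/L_K\le5|y|$ for all $y$.

Let $u$ be a Euclidean unit vector pointing to a farthest point of $K$. That point has length at least $\sqrt d\,L_K$, so $\|u\|\le1/(\sqrt d\,L_K)\le1$. We take $H=u^\perp$, and $\xi=u/V$ for a cross-section of volume $V$.

Let $Z_0$ be uniform on $K$, and let $Z$ be its orthogonal projection onto $H$. Then $Z$ is symmetric and log-concave, with covariance $L_K^2I$. We have
$$\|Z\|\le1+\frac{|\langle Z_0,u\rangle|}{\sqrt d\,L_K}.$$
One-dimensional log-concave variables of unit variance have uniformly exponential tails. Hence $\mathbb E\|Z\|\le2$, and $\mathbb P(\|Z\|>1+\eta)$ is negligible. Subadditivity of entropy and $h(Z_0)=0$ give
$$h(Z)\ge-h(\langle Z_0,u\rangle)\ge-\tfrac12\log\lambda.\tag{7}$$

Lemma 5 applied to $2Z$ yields a strip with $V\ge1$ and $b(1,S)=O(1)$. By (3), this proves the first claim.

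For the second claim, put
$$x_0=\max(x,d^{-1/9}),\qquad\theta=\arcsin\big(e^{9\eta}\sqrt\lambda\,x_0\big),\qquad a=e^{9\eta}\sec(\theta/2).$$
Let $G$ be a centered Gaussian vector on $H$, independent of $Z$, with covariance $\frac{\cos^2(\theta/2)}{2\pi ex_0^2}I$. Define
$$X=G-\tfrac a2Z,\qquad Y=G+\tfrac a2Z.$$
This pair is log-concave and has equal marginals. Since $a\sqrt\lambda/2=\sin(\theta/2)/x_0$, the covariance of $X$ is $I/(2\pi ex_0^2)$. Thus $\mathbb E|X|^2\le d^2$ and
$$h(X)\le n\log(1/x_0)\le\log k.\tag{8}$$

The map $(G,aZ)\mapsto(X,Y)$ preserves volume. By (7), (8) and (F2),
$$h(X,Y)=h(G)+h(aZ)\ge n\log(1/x_0)+9\eta n-\tfrac12\log\lambda\ge h(X)+8\eta d.$$
Consequently $0\le\mathcal I\le h(X)-8\eta d$. Lemma 4 therefore applies with $r=a(1+\eta)$ and block size $k_0=\lceil e^{h(X)-3\eta d}\rceil$.

Take the tile that Lemma 5 gives for $X$. Then $k_0\|\xi\|\le2e^{-\eta d}$, so (5) yields
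$$b(k_0,S)\le a(1+\eta)+O(1/d)=\Phi(\sqrt\lambda\,x)+O(d^{-1/5}).$$
Finally, $b(1,S)=O(d)$, and $k_0/k\le2e^{-3\eta d}$ by (8). The claim follows from (3). ∎

## 5 Conclusion and future work

The bounds of Sections 3 and 4 combine as follows.

**Theorem 8.** For all sufficiently large $d$ and all $k\ge1$,
$$\frac{\beta_d(k)}{\beta_d}=\sec\left(\tfrac12\arcsin k^{-1/d}\right)+O(d^{-1/5}).$$
For every origin-symmetric convex body $K\subset\mathbb R^d$ of volume 1,
$$\frac{\beta_K(k)}{\beta_K}=1+\frac{\pi e}4L_K^2\,k^{-2/d}+O\big(k^{-(2+c)/d}+d^{-1/5}\big).$$
The constant $c>0$ and the implied constants are absolute.

**Proof.** By (1), (2) and Theorem 6 with large $k$, we have $\beta_B=1+O(d^{-1/5})$. Theorems 3 and 6 then give the first formula.

In the same way, Theorem 7 gives $\beta_K=1+O(d^{-1/5})$. The second formula follows from Theorems 4 and 7, (F2), and $\Phi(t)=1+t^2/8+O(t^4)$. When $\sqrt\lambda\,x>1/2$, the number $x$ is bounded below, so the bound $\beta_K(k)=O(1)$ suffices. ∎

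Inverting $\Phi$ gives the block size needed for a prescribed accuracy. For fixed $r\in(1,\sqrt2)$, the least $k$ with $\beta_d(k)\le r\beta_d$ satisfies
$$k^{1/d}\longrightarrow\frac{r^2}{2\sqrt{r^2-1}}\qquad(d\to\infty).$$
This limit is about $1.32$ for an error of 10% and about $3.60$ for an error of 1%. For a small error $\varepsilon$ it is asymptotic to $(8\varepsilon)^{-1/2}$, while right prisms over a cube need $k^{1/d}\ge c/\varepsilon$ by Theorem 5.

The coefficient $\frac{\pi e}4L_K^2$ tends to $1/8$ for $\ell_2$ and to $\pi/(8e)\approx0.144$ for $\ell_1$. It equals $\pi e/48\approx0.178$ for $\ell_\infty$.

Two questions remain. For general norms we found the leading term as $x\to0$, but not the whole limiting curve. We also do not know whether convex cross-sections attain that term for every norm, as they do in the Euclidean case.

## 6 Appendix: proof of Lemma 5

We choose a lattice over which the density of $X$ periodizes almost to a constant, correct the error, and round the result to a tile. The first step follows the flatness-factor argument of lattice coding [10].

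**Step 1: the lattice.** Let $p$ be the density of $X$. Put $R=d^{10}$ and
$$p_0(y)=p(y)\,\mathbf 1\{p(y)\le e^{-h(X)+\eta d},\ |y|\le R\}.$$
By (F1) and Markov's inequality, $\mu=\int p_0=1-O(d^{-17})$. The function $\psi(z)=\int p_0(y)p_0(y+z)\,dy$ is continuous and compactly supported. It satisfies $\int\psi=\mu^2$ and $V\psi(0)\le e^{-\eta d}$.

By Siegel's theorem [14], the mean of $V\sum_{z\in\Lambda\setminus\{0\}}\psi(z)$ over lattices $\Lambda\subset H$ of covolume $V$ equals $\int\psi$. Choose $\Lambda$ for which this sum is at most $\mu^2$, and put
$$F(y)=V\sum_{z\in\Lambda}p_0(y+z).$$
On the torus $H/\Lambda$, the function $F$ has mean $\mu$ and mean square
$$V\sum_{z\in\Lambda}\psi(z)\le\mu^2+e^{-\eta d}.$$
The mean $\delta$ of $(1-F)_+$ is therefore at most $1-\mu+e^{-\eta d/2}=O(d^{-17})$.

**Step 2: the correction.** The function $F$ is positive on more than half of the torus, so the centered ball of radius $R$ projects onto more than half of it. Any two subsets of that size intersect. Hence the ball of radius $2R$ projects onto the whole torus, and it contains the Voronoi cell $D$ of $\Lambda$. Define
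$$f=\frac{p_0}{\max(1,F)}+\frac{(1-F)_+}{V}\,\mathbf 1_D.$$
For almost every $y$,
$$V\sum_{z\in\Lambda}f(y+z)=\min(F(y),1)+(1-F(y))_+=1.\tag{9}$$
Thus $f$ is a probability density supported in the ball of radius $2R$. Its first term is at most $p$ and has mass $1-\delta$. A point $X'$ with density $f$ can therefore be coupled with $X$ so that $\mathbb P(X'\ne X)\le\delta$. By Cauchy–Schwarz,
$$\mathbb E|X'-X|\le2R\delta+\sqrt{\delta d^3}=O(d^{-7}).$$

**Step 3: the tile.** Divide a fundamental parallelepiped of $\Lambda$ into finitely many parallelepipeds $E$ of diameter at most $1/d$. By (9), the numbers $V\int_{E+z}f$, for $z\in\Lambda$, sum to $\operatorname{vol}E$. Only finitely many are nonzero. Cut $E$ into slabs $E_z$ with these volumes, and set
$$Q=\bigcup_{E,z}(E_z+z).$$
Then $Q$ is a bounded fundamental domain of $\Lambda$. Its uniform law gives each set $E+z$ the same mass as $f$ does. Hence $U$ and $X'$ can be coupled with $|U-X'|\le1/d$, and Step 2 gives $\mathbb E|U-X|=O(1/d)$. ∎
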